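# An Adaptive Penalty Gives ADMM with One Smooth Block Polylogarithmic Iteration Complexity in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and Yuan showed that a decreasing penalty parameter gives the alternating direction method of multipliers (ADMM) an $O(1/n^2)$ rate for minimizing $f(x)+g(Ax)$ over $x\in\mathbb R^d$, where $f$ and $g$ are convex, $\nabla g$ is Lipschitz continuous, and $A$ has full column rank. We ask how much more the choice of penalty can give. Their multiplier and primal-dual gap estimates cannot be improved in order by any non-increasing penalties, even when $d=1$ and the penalties are tuned to the problem. In contrast, we construct a non-monotone adaptive rule under which the unmodified ADMM reaches normalized accuracy $\varepsilon$ within $(C(d+\log(1/\varepsilon)))^{40d}$ iterations, with $C$ an absolute constant. In fixed dimension this is faster than every polynomial rate, and it needs no strong convexity or error bound. The rule uses $d$, $\varepsilon$, the Lipschitz constant, a bound on the initial distance, and one additional $x$-subproblem per iteration.

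**Keywords.** Convex programming, Alternating direction method of multipliers, Adaptive penalty parameter, Iteration complexity, Lower bound, Gradient flow

## 1 Introduction

We consider the convex model
$$\min_{x\in\mathcal X}\ \Phi(x):=f(x)+g(Ax),\tag{1.1}$$
where $\mathcal X\subset\mathbb R^d$, $A\in\mathbb R^{m\times d}$ has full column rank, and $\nabla g$ is Lipschitz continuous with constant $1/\gamma$. With penalty parameters $\sigma_n>0$, the ADMM for (1.1) is
$$\begin{cases}x_{n+1}=\operatorname*{argmin}_{x\in\mathcal X}\big\{f(x)+\frac{\sigma_n}{2}\|Ax-y_n+\lambda_n/\sigma_n\|^2\big\},\\ y_{n+1}=\operatorname*{argmin}_{y}\big\{g(y)+\frac{\sigma_n}{2}\|Ax_{n+1}-y+\lambda_n/\sigma_n\|^2\big\},\\ \lambda_{n+1}=\lambda_n+\sigma_n(Ax_{n+1}-y_{n+1}).\end{cases}\tag{1.2}$$

Adapting a rule of Chambolle and Pock [3], Tian and Yuan [14] let $\sigma_n$ decrease like $1/n$. They proved that $\|\lambda_n-\lambda^*\|^2=O(1/n^2)$. They also obtained this rate for the partial primal-dual gap of
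$$\mathcal L(x,\lambda):=f(x)+\langle Ax,\lambda\rangle-g^*(\lambda)$$
at a weighted average of the iterates. Xu [16] obtained the same order with one strongly convex block. Oracle lower bounds [15] match this order, but they use a dimension that grows with $n$.

There is a large literature on choosing $\sigma_n$ from the iterates, including residual balancing [9], spectral rules [17] and online scaling [19]. Linear and superlinear rates are known locally under additional structure, with constants that depend on the problem; see, e.g., [1, 18]. We know of no penalty rule with a worst-case guarantee of better order than $1/n^2$ for the whole class (1.1), even in a fixed low dimension. Cutting-plane methods converge linearly in fixed dimension [13], but they choose their query points freely. In (1.2), the only freedom is one positive number per iteration.

We show that this freedom suffices to beat every polynomial rate. Let $R$ bound the initial distance to a solution. Theorem 4.1 gives a rule for which
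$$\Phi(x_N)-\Phi^*+\frac\gamma2\|\lambda_N-\lambda^*\|^2\le\frac{\varepsilon R^2}{\gamma}\quad\text{with}\quad N\le\big(C(d+\log(1/\varepsilon))\big)^{40d}.\tag{1.3}$$
The bound is uniform over all problems with $d$ variables and does not depend on $m$.

Theorem 5.1 shows why the rule must differ from that of [14]. The order $1/n^2$ is a lower bound for the multiplier error and the gap in each of three cases:

- the penalties are non-increasing, already for $d=1$;
- the penalties and averaging weights are fixed in advance, already for $d=1$;
- the dimension is $d=n+1$.

The last two bounds follow from a classical Chebyshev argument [12] and are included for completeness.

Our rule follows each long step with shorter corrective steps. This idea goes back to the ravine method [8], and its nested form appears in telescopic integrators for stiff equations [7]. Davis, Drusvyatskiy and Jiang [5] used it to obtain local, nearly linear convergence of gradient descent under fourth-order growth. The new point here is that convexity alone bounds the depth of the nesting by $4d$. Other borrowed tools are credited where they are used.

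Section 2 states the rule, and Section 3 proves that it terminates. Section 4 bounds the depth and proves (1.3). Section 5 contains the lower bounds, and Section 6 draws some conclusions.

## 2 An ADMM with a Nested Penalty Rule

**Assumption.** The set $\mathcal X$ is closed and convex, and $f$ is closed, proper and convex. The function $g:\mathbb R^m\to\mathbb R$ is convex with $1/\gamma$-Lipschitz gradient, and $A$ has full column rank. Problem (1.1) has a solution $x^*$ with finite value $\Phi^*$. The starting point satisfies $\lambda_0=\nabla g(y_0)$ and $\|y_0-Ax^*\|\le R$.

We write $\lambda^*=\nabla g(Ax^*)$. The $y$-subproblem gives $\lambda_n=\nabla g(y_n)$ for every $n$, so the state of (1.2) is the vector $y$ alone.

Put $\bar\sigma=10/\gamma$. For $t\ge1$, let Step($t$) denote one iteration of (1.2) with penalty $\bar\sigma/t$. We call $t$ the *duration* of this step, and the duration of several steps is the sum of their durations. The *residual* of a state is
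$$r(y):=\|y-A\bar x\|,$$
where $\bar x$ solves the $x$-subproblem at that state with penalty $\bar\sigma$.

---

**Algorithm 1:** ADMM with a nested penalty rule.

Choose a tolerance $\delta>0$ and a positive integer $J$, and put $K=J^7$. Call Reduce($\delta$), perform Step(1), and stop. Below, $y$ is always the current state.

**Reduce($G$).** While $r(y)>G$, call Phase($\max\{G,r(y)/2\}$).

**Phase($S$).** Let $a$ be the state at the call. Let $\Theta$ be the duration of all steps made since the call, including those in nested calls.

1. While $r(y)>S$ and $\Theta<K$, perform Step(1). If now $r(y)\le S$, return.
2. Set $t=1$. While $\|y-a\|\ge S\Theta/8$, call Window($S,t$) and then double $t$.
3. While $t>1$, halve $t$ and then call Window($S,t$).
4. While $r(y)>S$, perform Step(1).

**Window($S,t$).** Repeat the round "Step($t$), then Reduce($JS$)" until the rounds have total duration at least $Kt$.

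---

**Remark 2.1.** The procedures only select the next penalty; they never reset, average or extrapolate an iterate. A phase starts with $S<r(y)\le2S$ and ends with $r(y)\le S$. It lowers the penalty while the state keeps moving away from $a$, and then raises it again. A long step can increase the residual greatly, and the nested call of Reduce corrects this.

## 3 Convergence

Throughout Sections 3 and 4, $C$ denotes absolute constants, and $J$ exceeds a sufficiently large absolute constant. No constant depends on the level of an induction.

Define $h(Ax)=f(x)$ for $x\in\mathcal X$, and $h=+\infty$ elsewhere. Since $A$ is injective, $h$ is closed, proper and convex. Divide $h$, $g$ and $\lambda$ by $\bar\sigma$, keeping their names. Then $\nabla g$ is $\frac1{10}$-Lipschitz. With $\lambda=\nabla g(y)$, Step($t$) becomes
$$u=\operatorname{prox}_{th}(y-t\lambda),\qquad y^+=\operatorname{prox}_{tg}(u+t\lambda),\qquad \lambda^+=\lambda+(u-y^+)/t.$$
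Moreover, $r(y)=\|y-\bar u\|$ with $\bar u=\operatorname{prox}_h(y-\lambda)$.

Let $F=h+g$, and define
$$\varphi(y):=\min_z\Big\{F(z)+\frac12\|z-y\|^2\Big\},\qquad \nu(y):=\|\nabla\varphi(y)\|.$$
The function $\varphi$ is convex, $\nabla\varphi=I-\operatorname{prox}_F$ is 1-Lipschitz, and $\nu(Ax^*)=0$.

### 3.1 ADMM Steps and the Gradient Flow

**Lemma 3.1.** *Let $r=r(y)$, $t\ge1$, $w=(y-y^+)/t$, and $M(z)=h(z)+g(y^+)+\langle\lambda^+,z-y^+\rangle$.*

*(a) We have $0.9\,\nu(y)\le r\le1.1\,\nu(y)$.*

*(b) We have $\|w\|\le r$, and for all $z$,*
$$F(z)\ge M(z)\ge F(\bar u)+\langle w,z-\bar u\rangle-5tr^2,\tag{3.1}$$
$$\varphi(z)\ge\varphi(y)+\langle w,z-y\rangle-7tr^2.\tag{3.2}$$

*(c) If $t=1$, then $r(y^+)\le r$ and $\varphi(y^+)\le\varphi(y)-r^2/3$.*

*Proof.* (a) The point $b=\operatorname{prox}_F(y)$ satisfies $b=\operatorname{prox}_h(y-\nabla g(b))$ and $\|b-y\|=\nu(y)$. Hence $\|b-\bar u\|\le\nu(y)/10$.

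(b) We have $p:=(y-u)/t-\lambda\in\partial h(u)$ and $\bar p:=y-\bar u-\lambda\in\partial h(\bar u)$. Monotonicity of $\partial h$ and the Cauchy–Schwarz inequality give
$$(\|y-u\|-r)(\|y-u\|-tr)\le0.$$
Thus $\|y-u\|\le tr$ and $\|u-\bar u\|\le2tr$. In the identity $u-y=(y^+-y)+t(\lambda^+-\lambda)$, the two summands have a nonnegative inner product. Therefore $\|w\|\le r$.

Since $\langle\lambda^+-\lambda,u-y^+\rangle\ge0$, convexity gives
$$\begin{aligned}M(u)&\ge h(u)+g(y)+\langle\lambda,u-y\rangle\\&\ge h(\bar u)+g(y)+\langle\lambda,\bar u-y\rangle+\langle\bar p+\lambda,u-\bar u\rangle\\&\ge F(\bar u)-r^2/20-2tr^2.\end{aligned}$$
Now (3.1) follows from $w=p+\lambda^+\in\partial M(u)$. Taking Moreau envelopes in (3.1) lowers the affine bound by $\|w\|^2/2$. Together with $\varphi(y)\le F(\bar u)+r^2/2$ and $\|y-\bar u\|=r$, this yields (3.2).

(c) In the variable $y+\lambda$, Step(1) is the Douglas–Rachford map, which is nonexpansive [11]. Its displacement is $\bar u-y$, so $r(y^+)\le r$. Next, $\|y^+-\bar u\|=\|\lambda^+-\lambda\|\le r/10$, whence $\|y^+-b\|\le0.21\,\nu(y)$. It follows that
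$$\varphi(y^+)\le F(b)+\tfrac12\|y^+-b\|^2\le\varphi(y)-0.47\,\nu(y)^2\le\varphi(y)-r^2/3.\qquad\square$$

**Lemma 3.2.** *Suppose that $n$ consecutive unit steps start from $y$, each at a state with residual greater than $S$. If $\nu(b)\le S/4$, then*
$$nS^2\le12\,(\nu(y)+S/4)\,\|y-b\|.$$

*Proof.* Let $Q\ge nS^2$ be the sum of the $n$ squared residuals. The steps have total length at most $Q/S$ and decrease $\varphi$ by at least $Q/3$. By convexity,
$$\varphi(y)\le\varphi(b)+\nu(y)\|y-b\|,$$
and the final value is at least $\varphi(b)-\frac S4(\|y-b\|+Q/S)$. Thus $Q/3-Q/4\le(\nu(y)+S/4)\|y-b\|$. □

Let $\Psi_\tau$ be the flow of $\dot z=-\nabla\varphi(z)$. It is nonexpansive, and $\nu$ is non-increasing along it. In particular, $\|\Psi_\tau y-y\|\le\tau\nu(y)$. The next facts are classical [2, 4].

**Lemma 3.3.** *For $0\le s\le\tau$, $\tau>0$, and all $y,b$,*
$$\tau\nu(\Psi_\tau y)\le\|\Psi_\tau y-y\|,\qquad \|\Psi_sy-y\|\le2\|\Psi_\tau y-y\|,\tag{3.3}$$
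$$\nu(\Psi_\tau y)\le\nu(b)+\|y-b\|/\tau.\tag{3.4}$$

*Proof.* With $z(s)=\Psi_sy$,
$$-\frac12\frac{d}{ds}\|z(s)-b\|^2\ge\varphi(z(s))-\varphi(b)\ge(\tau-s)\nu(z(\tau))^2+\varphi(z(\tau))-\varphi(b).$$
Take $b=z(\tau)$. Integration gives the first inequality in (3.3). The second holds because $\|z(s)-z(\tau)\|$ is non-increasing in $s$.

For general $b$, put $\xi=\|z(\tau)-b\|$ and use $\varphi(z(\tau))-\varphi(b)\ge-\nu(b)\xi$. Integration gives
$$\tau^2\nu(z(\tau))^2\le\|y-b\|^2-\xi^2+2\tau\nu(b)\xi\le\|y-b\|^2+\tau^2\nu(b)^2.\qquad\square$$

Assign a *level* $q$ to each step of Algorithm 1, according to the innermost call Phase($S$) containing it. The level is $q=2S$ in stage 1 of that call, and $q=JS$ otherwise. By construction and Lemma 3.1(c), each step starts with $r(y)\le q$. Including nested steps, all levels are at least $2S$ in Phase($S$), at least $JS$ in Window($S,t$), and at least $2G$ in Reduce($G$).

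The *energy* of a sequence of steps is
$$E:=20\sum(tq)^2.$$
The following estimate is of the type used by Kobayashi [10] for implicit schemes.

**Lemma 3.4.** *Suppose that consecutive steps of duration $\theta$ and energy $E$ lead from $y$ to $y'$. If all their levels satisfy $q\ge\nu(b)/2$, then*
$$\|y'-\Psi_\theta b\|^2\le\|y-b\|^2+E.$$

*Proof.* It suffices to treat one step. Put $z=\Psi_\tau b$ for $0\le\tau\le t$. By (3.2) and convexity, $\langle\nabla\varphi(z)-w,y-z\rangle\le7tq^2$. Also $\|w\|\le q$ and $\nu(z)\le2q$. Hence
$$\frac12\frac{d}{d\tau}\|y-\tau w-z\|^2=\langle\nabla\varphi(z)-w,\,y-z-\tau w\rangle\le10tq^2.$$
Integrating over $[0,t]$ completes the proof. □

### 3.2 The Three Procedures

The *size* of a call Phase($S$) at $a$ is
$$\mu:=\frac1S\min\{\|a-b\|:\ \nu(b)\le S/32\}.$$
The call is *regular* if it terminates and its duration $\theta$ and energy $E$ satisfy
$$\theta\le320\mu,\qquad E\le80S^2\theta+J^{-4}S^2\theta^2.\tag{3.5}$$
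We prove by induction on the size that phases are regular. The next two lemmas supply the inductive step.

**Lemma 3.5.** *There is an absolute constant $C_1$ with the following property. Assume that all phases of size at most $\mu_0$ are regular. Let* Reduce($G$) *be called at $y$ with $r(y)\le2^JG$. Suppose that*
$$\nu(b)\le G/32,\qquad \rho:=\|y-b\|+r(y),\qquad C_1\rho/G\le\mu_0.$$
*Then the call terminates after at most $J$ phases, each of size at most $C_1\rho/G$. Their thresholds $S_i$ and durations $\theta_i$ satisfy*
$$S_i\theta_i\le C\rho,\qquad\theta:=\sum\theta_i\le C\rho/G,$$
*and the final state is within $C_1\rho$ of $\Psi_\theta b$. For every $b'$ with $\nu(b')\le2G$, the energy of the call satisfies*
$$E\le C(\|y-b'\|+r(y))^2+CG^2\theta+CJ^{-4}G^2\theta^2.\tag{3.6}$$

*Proof.* We have $S_{i+1}\le\max\{G,S_i/2\}$, and a phase with $S_i=G$ is the last. So there are at most $J$ phases, with $\sum S_i\le2r(y)$ and $\sum1/S_i\le3/G$.

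Let $\rho_i$ be the distance from the start of phase $i$ to $\Psi_{\theta_1+\dots+\theta_{i-1}}b$. This phase has size at most $\rho_i/S_i$. If it is regular, then $S_i\theta_i\le320\rho_i$, and Lemma 3.4 gives
$$\rho_{i+1}^2\le(1+CJ^{-4})\rho_i^2+CS_i\rho_i.$$
Consequently,
$$\rho_{i+1}\le(1+CJ^{-4})\rho_i+CS_i.\tag{3.7}$$
If all earlier phases are regular, (3.7) gives $\rho_i\le C_1\rho$ for an absolute $C_1$. Phase $i$ then has size at most $\mu_0$ and is regular too. This proves everything except (3.6).

The phases with $S_i\ge64G$ come first, and they satisfy $\nu(b')\le S_i/32$. Apply (3.7) to them with $b'$ in place of $b$. This gives $S_i\theta_i\le C\rho'$, where $\rho'=\|y-b'\|+r(y)$. By (3.5), their total energy is at most
$$C\rho'\sum S_i+CJ^{-3}\rho'^2\le C\rho'^2.$$
The remaining phases have $S_i<64G$, and (3.5) bounds their energy by the last two terms of (3.6). □

**Lemma 3.6.** *Assume that all phases of size at most $\mu_0$ are regular. Let $1\le t\le2^J/3$ and $T:=Kt\le J^2\mu_0$. Let* Window($S,t$) *be called at $y$, where for some $b$,*
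$$r(y)\le JS,\qquad\nu(b)\le3S,\qquad\|y-b\|\le4J^{-2}ST.\tag{3.8}$$
*Then the call ends after at most $K$ rounds, with residual at most $JS$. Its duration lies in $[T,2T]$, and its energy is at most $CJ^{-5}S^2T^2$. Each phase called directly by its* Reduce *calls has size at most $J^{-2}T$. The threshold $S'$ and duration $\theta'$ of such a phase satisfy*
$$S'\ge JS,\qquad S'\theta'\le CJ^{-2}ST.\tag{3.9}$$

*Proof.* Put $G=JS$, so that $tG=J^{-6}ST$. Consider a round starting at $b'$. Suppose inductively that the earlier rounds have total energy at most $J^{-4}S^2T^2$. Their total duration is less than $T$.

By Lemma 3.4, $b'$ is within $5J^{-2}ST$ of a point where $\nu\le3S\le G/32$. Step($t$) moves the state by at most $tG$. By Lemma 3.1(a), it leaves a residual at most
$$1.1\,(G/0.9+tG)\le3tG\le2^JG.$$
Lemma 3.5 therefore applies with $\rho\le6J^{-2}ST$, since
$$C_1\rho/G\le6C_1J^{-3}T\le J^{-2}T\le\mu_0.$$
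It gives the size bound and (3.9). It also shows that Reduce has duration $\theta\le CJ^{-3}T$, so $t+\theta\le T$.

We have $\nu(b')\le2G$, $t\ge1$ and $J^{-4}\theta\le Ct$. By (3.6), the energy of the round is at most
$$CG^2(t^2+\theta+J^{-4}\theta^2)\le CG^2t(t+\theta)=CJ^{-5}S^2T(t+\theta).$$
The rounds up to this one have duration at most $2T$. Their total energy is thus at most $CJ^{-5}S^2T^2\le J^{-4}S^2T^2$, which closes the induction. Each round lasts at least $t$, so there are at most $K$ rounds. □

**Theorem 3.1.** *Every call* Phase($S$) *of size $\mu\le2^J$ is regular. It makes at most $2K$ steps in stages 1 and 4 together. It calls at most $2J$ windows, each of which has $T=Kt\le32\mu$ and satisfies the conclusions of Lemma 3.6. At every state $y$ during such a window,*
$$T\le\Theta,\qquad\|y-\Psi_\Theta a\|\le3J^{-2}S\Theta,\qquad\frac{S\Theta}{200}\le\|y-a\|\le3S\Theta.\tag{3.10}$$

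*Proof.* Note that $\nu(a)\le20S/9$. Choose $b^\circ$ with $\nu(b^\circ)\le S/32$ and $\|a-b^\circ\|=\mu S$.

*Stage 1.* By Lemma 3.2, this stage has at most $30\mu$ steps, each of energy $80S^2$. A phase that returns here is therefore regular. This covers $\mu\le1$.

We now induct on $j\in\{1,\dots,J\}$, with $\mu\le2^j$ and $\mu_0=2^{j-1}$. Suppose that the phase reaches stage 2. Stage 1 has decreased $\varphi$ by at least $KS^2/3$. By convexity,
$$\|y-a\|\ge\frac{KS^2}{3\nu(a)}\ge0.15\,SK,$$
so the first test in stage 2 is passed.

As long as the windows satisfy the conclusions of Lemma 3.6, the energy at the end of stage 1 and of each window obeys
$$E\le80S^2K+CJ^{-5}S^2\sum T^2\le CJ^{-5}S^2\Theta^2.\tag{3.11}$$
At these moments, Lemma 3.4 gives
$$\|y-\Psi_\Theta a\|\le J^{-2}S\Theta.\tag{3.12}$$

*Stage 2.* At the test with parameter $t$, the durations of the earlier windows give $T\le\Theta\le2T$, where $T=Kt$. If the test is passed, comparison with the flow from $b^\circ$ yields
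$$S\Theta/8\le\|y-a\|\le J^{-2}S\Theta+2\mu S+S\Theta/32.$$
Hence
$$T\le\Theta\le32\mu.\tag{3.13}$$
In particular, $T\le J^2\mu_0$ and $t\le2^J/3$. By (3.12), condition (3.8) holds with $b=\Psi_\Theta a$. So Lemma 3.6 applies to the next window.

Stage 2 therefore ends after at most $J$ windows. Let $\widehat T$ be the value of $T$ for the last one. At the failed test, $\Theta\le4\widehat T$. By (3.3) and (3.12), the point $b=\Psi_\Theta a$ satisfies
$$\nu(b)\le(1/8+J^{-2})S,\qquad\|y-b\|\le4J^{-2}S\widehat T.$$

*Stage 3.* The windows have $T=\widehat T,\widehat T/2,\dots,K$, and (3.8) holds for the first one. Suppose that it holds for a window from $y$ to $y'$, of duration $\theta\ge T$. Put $b'=\Psi_\theta y$. Since $\nu(y)\le2JS$, Lemma 3.4 and (3.4) give
$$\|y'-b'\|\le J^{-2}ST,\qquad\nu(b')\le\nu(b)+4J^{-2}S.$$
There are at most $J$ windows, so all these reference points satisfy
$$\nu\le(1/8+J^{-2}+4/J)S\le S/4.$$
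Thus (3.8) holds for the next window as well.

*Stage 4.* This stage starts with $r(y)\le JS$, within $J^{-2}SK$ of a point where $\nu\le S/4$. By Lemma 3.2 it has at most $K$ steps. Its energy is at most $20J^2S^2K=20J^{-5}S^2K^2$. With (3.11), this proves the energy bound in (3.5). The whole phase lasts at most $4\widehat T+4\widehat T+K\le9\widehat T\le288\mu$, so it is regular.

It remains to prove (3.10). We have already seen that $T\le\Theta$. The current window ends by time $3\Theta$, so (3.11) and Lemma 3.4 give the second inequality. The upper bound on $\|y-a\|$ follows from it and $\nu(a)\le20S/9$.

For the lower bound, let $\Theta'$ be the time of the most recent passed test. Then $\Theta'\le\Theta\le9\Theta'$. By (3.12), $\|\Psi_{\Theta'}a-a\|\ge S\Theta'/9$, and (3.3) gives $\|\Psi_\Theta a-a\|\ge S\Theta/162$. Subtracting $3J^{-2}S\Theta$ completes the proof. □

## 4 Worst-case Polylogarithmic Complexity

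The dimension has played no role so far. We now use it to bound the depth of the recursion. A nested phase has size at most $32J^{-2}\mu\le\mu$, where $\mu$ is the size of its parent. Theorem 3.1 therefore applies to all descendants of a phase of size at most $2^J$.

The first lemma is a simple case of the linear programming bound for spherical codes [6].

**Lemma 4.1.** *If $k$ unit vectors in $\mathbb R^d$ have pairwise inner products at most $1/(2d)$, then $k<4d$.*

*Proof.* Put $\alpha=1/(2d)$. The Gram matrix $\Gamma$ has trace $k$ and rank at most $d$, so $\sum\Gamma_{ij}^2\ge k^2/d$. Also $\sum\Gamma_{ij}\ge0$. Hence
$$\frac{k^2}{2d}\le\sum_{i,j}(\Gamma_{ij}+1)(\Gamma_{ij}-\alpha)\le2(1-\alpha)k<2k,$$
because the off-diagonal terms are nonpositive. □

**Lemma 4.2.** *Let $P_1,\dots,P_k$ be phases such that $P_1$ has size at most $2^J$ and each $P_{i+1}$ is called directly by a* Reduce *in a window of $P_i$. Suppose that $P_k$ reaches stage 2. If $J/d$ exceeds a sufficiently large absolute constant, then $k<4d$.*

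*Proof.* Let $y$ be the state at which $P_k$ begins its first window. Write $a_i$, $S_i$ and $\Theta_i$ for the starting point, threshold and elapsed duration of $P_i$, and put $D_i=\|a_i-y\|$. By (3.9) and (3.10), for $i<j$,
$$S_i\le S_j/J,\qquad D_j\le3S_j\Theta_j\le CJ^{-2}D_i.\tag{4.1}$$

Fix $i<j$, and let $z=\Psi_\tau a_j$ with $0\le\tau\le\Theta_j$. Then $\nu(z)\le3S_j$ and $\|z-y\|\le6S_j\Theta_j\le D_i$. Monotonicity of $\nabla\varphi$ gives
$$\begin{aligned}\langle\nabla\varphi(z),a_i-y\rangle&\le\langle\nabla\varphi(a_i),a_i-z\rangle+\langle\nabla\varphi(z),z-y\rangle\\&\le6S_iD_i+18S_j^2\Theta_j\le CJ^{-1}S_jD_i.\end{aligned}$$
Integrating over $\tau$, we obtain
$$\langle a_j-\Psi_{\Theta_j}a_j,\,a_i-y\rangle\le CJ^{-1}S_j\Theta_jD_i.$$
By (3.10), $\|\Psi_{\Theta_j}a_j-y\|\le3J^{-2}S_j\Theta_j$ and $S_j\Theta_j\le200D_j$. The unit vectors $e_i=(a_i-y)/D_i$ therefore satisfy
$$\langle e_i,e_j\rangle\le C/J\qquad(i\ne j).\tag{4.2}$$

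These vectors lie in $\mathbb R^m$, but they are close to the $d$-dimensional range of $A$. Indeed, the distance of a state from this range is at most its residual. We have $r(a_i)\le2S_i$ and $r(y)\le2S_k$. Since all $\Theta_i\ge K$ and $D_k\le D_i$, the component of $e_i$ orthogonal to the range has norm at most
$$(2S_i+2S_k)/D_i\le800/K.$$
After projection onto the range and normalization, (4.2) remains true with a larger $C$. Lemma 4.1 applies once $C/J\le1/(2d)$. □

We now return to the original scaling.

**Theorem 4.1** (Complexity in fixed dimension)**.** *There are absolute constants $C_0$ and $C$ with the following property. Under the Assumption, let $0<\delta\le R$ and $J\ge C_0(d+\log(R/\delta))$. Then Algorithm 1 stops after $N\le J^{40d}$ iterations, and all its penalties lie in $[\bar\sigma\delta/(CR),\bar\sigma]$. Its last iterate satisfies*
$$\sup_\lambda\mathcal L(x_N,\lambda)-\mathcal L(x,\lambda_N)\le\frac{C\delta}{\gamma}\big(R+\|A(x-x^*)\|\big)\qquad\forall x\in\mathcal X,\tag{4.3}$$
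$$\Phi(x_N)-\Phi^*+\frac\gamma2\|\lambda_N-\lambda^*\|^2\le\frac{C\delta R}{\gamma}.\tag{4.4}$$
*In particular, for every $\varepsilon\in(0,1)$, a suitable choice of $\delta$ and $J$ gives* (1.3).

*Proof.* Apply Lemma 3.5 to the outermost call with $b=Ax^*$ and $\mu_0=2^J$. Since $r(y_0)\le1.1R$, we have $\rho\le2.1R$. The hypotheses follow from Theorem 3.1 and the choice of $J$. The call thus ends at a state $y$ with
$$r(y)\le\delta,\qquad\|y-Ax^*\|\le CR.$$
All phases have size at most $CR/\delta$, so $1\le t\le CR/\delta$ throughout. This gives the range of the penalties.

Give the outermost phases depth 1. Let $N_i\ge1$ bound the number of iterations in a Reduce call whose phases have depth $i$. By Lemma 4.2, a phase of depth $4d$ returns in stage 1. We may therefore take $N_{4d}=JK=J^8$, and for $i<4d$,
$$N_i=J\big(2K+2JK(1+N_{i+1})\big)\le J^{10}N_{i+1}.$$
Consequently $N\le N_1+1\le J^{40d}$.

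For the final unit step, $\bar u=Ax_N$, and
$$\bar\sigma F(\bar u)=\Phi(x_N)=\sup_\lambda\mathcal L(x_N,\lambda),\qquad\bar\sigma M(Ax)=\mathcal L(x,\lambda_N).$$
By (3.1), the left side of (4.3) is at most $\bar\sigma(\delta\|Ax-\bar u\|+5\delta^2)$. Since $\|\bar u-Ax^*\|\le CR$, this proves (4.3).

The function $\mathcal L(x^*,\cdot)$ is $\gamma$-strongly concave, with maximum $\Phi^*$ at $\lambda^*$. Taking $x=x^*$ in (4.3) therefore gives (4.4). Finally, (1.3) follows with $\delta=\varepsilon R/C$ and the smallest admissible $J$. □

**Remark 4.1.** For a prescribed budget of $n>(Cd)^{40d}$ iterations, (1.3) gives an error of at most
$$\frac{R^2}{\gamma}\exp\big(d-n^{1/(40d)}/C\big).$$
Hence no family of examples of bounded dimension can yield a polynomial lower bound that holds for all penalty rules.

## 5 Lower Bounds for Other Penalty Rules

For $0<z\le1$, let $\mathcal P(z)$ be the problem with
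$$\mathcal X=\mathbb R,\qquad f=0,\qquad A=(\sqrt{1-z},\sqrt z)^T,\qquad g(y)=\frac{y_{(2)}^2}{2\gamma}.$$
Here $x^*=0$ and $\lambda^*=0$. Start from $x_0=R$, $y_0=Ax_0$ and $\lambda_0=\nabla g(y_0)$. Substitution in (1.2) gives
$$x_k=R\xi_k,\qquad y_k=R(\sqrt{1-z}\,\xi_k,\sqrt z\,v_k)^T,\qquad\lambda_k=(0,R\sqrt z\,v_k/\gamma)^T.$$
Here $\xi_0=v_0=1$, and with $s_k=1/(\gamma\sigma_k)$,
$$\xi_{k+1}=(1-z)\xi_k+z(1-s_k)v_k,\qquad v_{k+1}=\frac{\xi_{k+1}+s_kv_k}{1+s_k}.\tag{5.1}$$

**Theorem 5.1.** *Let $n\ge1$, and let $\tilde\lambda$ denote a convex combination of $\lambda_0,\dots,\lambda_n$.*

*(a) Let $B\ge1$ and $z=1/(2Bn^2)$. On $\mathcal P(z)$, all weights and all penalties with $\sigma_k\le B\sigma_i$ for $i\le k<n$ satisfy*
$$\|\tilde\lambda-\lambda^*\|^2\ge\frac{R^2}{8B\gamma^2n^2}.$$

*(b) For any penalties and weights fixed in advance, some problem $\mathcal P(z)$ satisfies*
$$\|\tilde\lambda-\lambda^*\|^2\ge\frac{R^2}{\gamma^2(2n+1)^2}.\tag{5.2}$$

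*(c) There is a problem satisfying the Assumption, with $d=n+1$ and $m=2n+2$, on which* (5.2) *holds for all penalties and weights.*

*Proof.* (a) Put $c_k=v_k-\xi_{k+1}$. By (5.1),
$$c_k=(1-z)(v_k-\xi_k)+zs_kv_k,\qquad v_k-v_{k+1}=\frac{c_k}{1+s_k},\qquad v_{k+1}-\xi_{k+1}=\frac{s_kc_k}{1+s_k}.$$
As long as $v_0,\dots,v_k\in[0,1]$, these identities give
$$0\le c_k\le z\sum_{i\le k}s_i\le zB(k+1)s_k.$$
Hence $0\le v_k-v_{k+1}\le zB(k+1)$. By induction, $1\ge v_k\ge1-zBn^2=1/2$ for all $k\le n$. The second coordinate of $\tilde\lambda$ is therefore at least $R\sqrt z/(2\gamma)$.

(b), (c) Once the penalties and weights are chosen, (5.1) gives $\tilde\lambda=(0,R\sqrt z\,V(z)/\gamma)^T$. Here $V$ is a polynomial of degree at most $n$ with $V(0)=1$.

Put $z_j=\cos^2(j\pi/(2n+1))$ for $0\le j\le n$. Lagrange interpolation gives $V(0)=\sum\ell_jV(z_j)$, where the $\ell_j$ alternate in sign. Apply this formula to $T_{2n+1}(\sqrt z)/\sqrt z$, with $T_{2n+1}$ the Chebyshev polynomial. It yields $\sum|\ell_j|/\sqrt{z_j}=2n+1$. The numbers $\pi_j=|\ell_j|/((2n+1)\sqrt{z_j})$ thus sum to one, and the Cauchy–Schwarz inequality gives
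$$\sum_j\pi_jz_jV(z_j)^2\ge(2n+1)^{-2}.$$
Some $z_j$ therefore satisfies (5.2), which proves (b). For (c), take the direct sum of the problems $\mathcal P(z_j)$, started at the points $R\sqrt{\pi_j}$. □

**Remark 5.1.** The partial gap of [14] at any $(\tilde x,\tilde\lambda)$, taken over a set containing $(x^*,\lambda^*)$, is at least $\mathcal L(\tilde x,\lambda^*)-\mathcal L(x^*,\tilde\lambda)$. On these examples, this equals $\frac\gamma2\|\tilde\lambda-\lambda^*\|^2$. Part (a) with $B=1$ thus shows that both rates in [14] have optimal order among all non-increasing penalties, however they are selected.

**Remark 5.2.** Suppose that a rule guarantees $\|\lambda-\lambda^*\|^2\le\varepsilon R^2/\gamma^2$ within $n$ iterations on every $\mathcal P(z)$. By part (a), any uniform bound $B$ on the factor by which it raises the penalty satisfies $B\ge1/(8\varepsilon n^2)$. Algorithm 1 has $B=O(1/\varepsilon)$. Among rules of polylogarithmic complexity, this is optimal up to a polylogarithmic factor.

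## 6 Conclusions

For model (1.1), the $O(1/n^2)$ estimates of [14] have optimal order if the penalties are non-increasing, if the penalties and weights are predetermined, or if the dimension is unrestricted. When all three restrictions are removed, the penalty parameter alone gives ADMM polylogarithmic iteration complexity, uniformly over the class.

The result shows what penalty adaptation can achieve in principle. Its constants are very large, the analysis assumes exact subproblem solutions, and we have not tested Algorithm 1 numerically. We do not know whether the exponent in (1.3) must grow with $d$, or whether the smoothness of $g$ can be dropped.
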